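# String instability is equivalent to capacity drop in a model of cruise control and linear adaptive cruise control

Claude

*Autonomous unpublished manuscript*

## Abstract

Commercial adaptive cruise control (ACC) is reported to amplify speed disturbances and to lower roadway throughput. We show that the cruise control (CC) mode ties these two effects together. We consider identical vehicles that cannot reverse and that apply the smaller of a proportional CC command and a linear constant-time-headway ACC command. The CC gain is assumed to be at least the total speed gain of the ACC. We determine the discharge capacity of a standing queue exactly. This is the supremum of the long-run outflow over all leader motions, as the queue spacing approaches the jam distance. It is given by the equilibrium formula with the time headway $\tau$ replaced by $\theta_*=\sup_{z>0}z^{-1}\log(1/T(z))$, where $T$ is the ACC transfer function. It is below the equilibrium capacity if and only if the ACC is string unstable.

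For a string-unstable ACC and a queue at the jam distance, we also prove that the start-up wave takes asymptotically $\theta_*$ seconds per vehicle. A switching threshold on the ACC's own spacing line restores the equilibrium capacity for such a queue when its leader departs in CC mode. For published calibrated gains, the equilibrium capacity is 2294 veh/h and the discharge capacity is 1443 veh/h.

**Keywords:** Cruise control · Adaptive cruise control · String stability · Capacity drop

## 1 Introduction

Field experiments show that commercial ACC systems are string unstable [2], and simulations indicate that they reduce highway throughput [3]. Shang and Wang [1] recently argued that these effects cannot be understood from the ACC law alone, because the same vehicle also has a CC mode. They blended the two modes and identified the switching between them as a likely cause of poor traffic performance. Their throughput analysis concerns equilibria, and their stability analysis is linear.

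Once a queue has formed, however, throughput is set by the rate at which the queue discharges. In human traffic this rate is below the flow sustained before congestion, a phenomenon called capacity drop [4]. It has been modeled through reaction times and acceleration delays [5, 6], and long discharge headways have also been reported for ACC [7]. For optimal velocity models, jam profiles and outflows have been computed for step and piecewise linear speed functions [8, 9], and stop-and-go waves have been constructed rigorously [10]. These constructions concern particular waves and do not bound the outflow of all solutions.

In parallel, the theory of fronts invading unstable states predicts a propagation speed from the linearized equations [11]. Ward and Wilson [12] computed such speeds for car-following models, and our $1/\theta_*$ is a linear spreading speed of this kind. Showing that it governs a nonlinear system usually requires a comparison principle, as in the capped lattice model of Brunet and Derrida [13]. Avery and Scheel [14] avoid this requirement for parabolic equations, under spectral hypotheses and for open sets of initial data. Neither approach applies directly to a string-unstable platoon, which switches modes and does not preserve the ordering of solutions.

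We therefore analyze the switched dynamics directly, for identical vehicles and under the gain condition (3) below. Our contributions are:

i) an exact formula for the discharge capacity, showing that capacity drop is equivalent to string instability (Theorem 5.1);

ii) a nonlinear string stability inequality with exponential discounting, which holds for string-unstable gains and every leader motion (Theorem 4.2), and from it the exact start-up wave speed of a string-unstable queue at the jam distance (Theorem 5.3);

iii) a proof that large switching thresholds leave the drop unchanged, while a threshold on the ACC spacing line removes it for such a queue behind a leader in CC mode (Proposition 6.1).

To our knowledge, the capacity formula and the equivalence are new. The proofs use storage functions in the sense of Willems [15] and an oscillation argument for delay equations [16].

Section 2 presents the model, and Section 3 treats its equilibria and defines $\theta_*$. Section 4 proves the discounted inequality. Section 5 determines the discharge capacity, and Section 6 treats switching design. Section 7 evaluates the formulas, and Section 8 concludes.

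## 2 A dynamical model of CC and ACC

### 2.1 Microscopic vehicle dynamics

Vehicle $0$ leads vehicles $n=1,2,\dots$, each of length $l>0$. Let $x_n(t)$ be the distance traveled since time $0$, let $v_n=\dot x_n$, and let $s_n=s_n(0)+x_{n-1}-x_n$ be the spacing. For a single follower we write
$$v=v_n,\qquad w=v_{n-1},\qquad r=w-v=\dot s_n,\qquad e=s_n-\eta,$$
where $\eta>0$ is the jam distance. As in [1], the CC and ACC commands are
$$g=k_P(v_d-v),\qquad h=k_1(e-\tau v)+k_2r. \tag{1}$$
Here $v_d>0$ is the set speed, $\tau>0$ is the time headway, $k_1>0$ and $k_2\ge0$.

An ACC system keeps either the spacing or the set speed, whichever gives the lower speed [17]. We model this by
$$\dot v=\begin{cases}\min\{g,h\},&v>0,\\ \max\{0,\min\{g,h\}\},&v=0.\end{cases} \tag{2}$$
The vehicle is in *CC mode* when $g<h$. Unless stated otherwise, we assume
$$k_P\ge c:=k_1\tau+k_2. \tag{3}$$
The parameters of [1] satisfy this condition, with $k_P=0.40$ and $c\approx0.343$.

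The leader speed is any continuous function $v_0:[0,\infty)\to[0,v_d]$. Equation (2) is a Lipschitz equation reflected at $v=0$. It determines the followers uniquely, one after another, with locally Lipschitz speeds that satisfy (2) almost everywhere. Speeds remain in $[0,v_d]$.

Write $r_+=\max\{r,0\}$. The identity
$$h-g=k_1(e-\tau v_d)-k_2(v_d-w)-(k_P-c)(v_d-v)$$
and the bounds $v,w\le v_d$ give two facts used throughout:
$$h-g\le k_1(e-\tau v_d),\qquad g\ge k_Pr_+\ge cr_+. \tag{4}$$

**Remark 2.1.** For $v>0$, (2) is the blend $\mathcal Ig+(1-\mathcal I)h$ of [1] with $\mathcal I=\mathbf 1_{\{g<h\}}$. We do not use the sigmoid weight of [1]. With the parameters given there, that weight makes a stopped vehicle accelerate at every positive spacing, so it cannot represent a standing queue.

### 2.2 Queue discharge

A *release* is a solution with $v_n(0)=0$ and $0<s_n(0)\le\eta$ for all $n\ge1$. These are exactly the positive spacings at which a queue stays at rest behind a stopped leader. Vehicle $n$ reaches the leader's initial position at time
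$$t_n=\inf\{t:x_n(t)\ge X_n\},\qquad X_n=\sum_{j=1}^n\big(s_j(0)+l\big).$$
The *discharge rate* of the release is $\limsup_n n/t_n$.

For $0<d<\eta$, let $Q(d)$ be the supremum of this rate over all leader speeds and all initial spacings in $[\eta-d,\eta]$. The *discharge capacity* is
$$Q=\lim_{d\downarrow0}Q(d).$$
A release may contain renewed braking, repeated stops and any number of mode switches. We impose no constraint on spacings after time $0$.

## 3 Equilibrium state analysis and start-up delay

An equilibrium with $0<v<v_d$ has spacing $\eta+\tau v$. At $v=v_d$, every spacing $s\ge\eta+\tau v_d$ is an equilibrium. The largest equilibrium flow is therefore
$$q_{\rm eq}=\frac{v_d}{l+\eta+\tau v_d}.$$

The ACC transfer function from $w$ to $v$ is
$$T(z)=\frac{k_1+k_2z}{z^2+cz+k_1}.$$
The ACC is *string stable* if $|T(i\omega)|\le1$ for all real $\omega$. Comparing numerator and denominator gives the classical criterion
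$$m:=1-k_2\tau\le\tfrac12k_1\tau^2. \tag{5}$$

For real $z\ge0$ we abbreviate
$$N=k_1+k_2z,\qquad Z=z+k_1\tau,\qquad \kappa=\frac ZN=\tau+\frac{mz}{N},\qquad \gamma=T(z)=\frac1{1+z\kappa}.$$
We define the *start-up delay* by
$$\theta_*=\sup_{z>0}\frac{\varphi(z)}z,\qquad \varphi(z)=-\log T(z). \tag{6}$$

**Lemma 3.1.** *If the ACC is string stable, then $\theta_*=\tau$. Otherwise $\theta_*>\tau$, and (6) has a largest maximizer $z_*>0$.*

*Proof.* We have
$$\varphi(z)=\tau z+\Big(\frac m{k_1}-\frac{\tau^2}2\Big)z^2+O(z^3).$$
Under (5), $1+z\kappa\le1+\tau z+\tau^2z^2/2\le e^{\tau z}$, so $\theta_*=\tau$. Otherwise the quadratic coefficient is positive, so $\theta_*>\tau$. Since $\varphi(z)/z\to0$ as $z\to\infty$, the maximizers then form a nonempty compact subset of $(0,\infty)$. ∎

## 4 String stability analysis with discounting

### 4.1 Admissible discount rates

For a string-stable ACC, we call every $z\ge0$ *admissible*. For a string-unstable ACC, we call $z>0$ admissible if $z\varphi'(z)\le\varphi(z)$. In that case $z_*$ is admissible. So is every slightly larger $z$, because $\varphi(z)/z$ is analytic and has a maximum at $z_*$.

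**Lemma 4.1.** *If the ACC is string unstable and $z$ is admissible, then*
$$Z^2\ge2k_1m,\qquad 2\gamma\,(Z^2-k_1m)\ge k_1m. \tag{7}$$

*Proof.* Here $0<m\le1$. Put $\chi=z\kappa$ and $J=Z^2/(k_1m)$. Since $\kappa'=k_1m/N^2$, admissibility gives
$$\frac{\chi+\chi^2/J}{1+\chi}\le\log(1+\chi)\le\frac{\chi}{\sqrt{1+\chi}}.$$
Hence $J\ge1+\sqrt{1+\chi}\ge2$, which is the first inequality.

The second inequality states that $2(J-1)\ge1+\chi$. For $\chi\le3$ it follows from $2\sqrt{1+\chi}\ge1+\chi$. For $\chi\ge3$ it follows from $\chi=zZ/N\le Z^2/k_1\le J$. ∎

### 4.2 The nonlinear inequality

**Theorem 4.2.** *Assume (3), and let $z$ be admissible. Every release satisfies, for all $n\ge1$ and $t\ge0$,*
$$\int_0^te^{-2zu}v_n(u)^2\,du\le T(z)^2\int_0^te^{-2zu}v_{n-1}(u)^2\,du. \tag{8}$$

*Proof.* Set
$$\lambda=\min\Big\{\tau,\frac1{c+2z}\Big\},\qquad C=\frac{z+k_1\lambda}N,\qquad P=\frac{k_1}{Z-\lambda N},\qquad y=e-\lambda v.$$
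We verify below that $P>0$. We claim that the $C^1$ function $V=Cv^2+P(y_+)^2$ satisfies
$$\dot V-2zV\le\gamma w^2-v^2/\gamma\quad\text{a.e.} \tag{9}$$
Since $V\ge0$ and $V=0$ initially, multiplying (9) by $e^{-2zt}$ and integrating gives (8).

Treat the acceleration $a$ as a free variable, and define
$$\Phi(e,a)=\gamma w^2-v^2/\gamma-2Cv(a-zv)-2Py\,(r-\lambda a-zy).$$
When $y\ge0$, (9) says that $\Phi(e,\dot v)\ge0$. The partial derivatives are
$$\partial_e\Phi=2P(2zy+\lambda a-r),\qquad \partial_a\Phi=2(P\lambda y-Cv). \tag{10}$$

Put $\varepsilon=e-\kappa v$ and $\rho=w-v/\gamma$. Direct substitution gives
$$\gamma w^2-v^2/\gamma=\gamma\rho^2+2\rho v,\qquad h-zv=k_1\varepsilon+k_2\rho,\qquad Py=P\varepsilon+k_1v/N,$$
$$r-\lambda h-zy=(1-k_2\lambda)\rho-(z+k_1\lambda)\varepsilon.$$
The terms containing $v$ cancel in $\Phi(e,h)$, leaving
$$\Phi(e,h)=\gamma\rho^2-2P(1-k_2\lambda)\varepsilon\rho+2P(z+k_1\lambda)\varepsilon^2. \tag{11}$$
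Given $P>0$, this is nonnegative for all real $e,v,w$ provided that
$$P(1-k_2\lambda)^2\le2\gamma(z+k_1\lambda). \tag{12}$$
We now prove, in two cases, that $P>0$, that (12) holds, and that $\Phi(e,g)\ge0$ in CC mode.

**Case (i): $(c+2z)\tau\ge1$.** Here $\lambda=1/(c+2z)$. Put $E=Z(Z+z)-k_1m$. We have $Z^2\ge2k_1m$ by (5) or (7), so $E\ge Z^2/2+Zz>0$. Moreover,
$$Z-\lambda N=\lambda E,\qquad 1-k_2\lambda=\lambda(Z+z),\qquad \gamma(z+k_1\lambda)=\lambda(N+\gamma z^2).$$
Thus $P>0$, and (12) is equivalent to
$$k_1(Z+z)^2\le2(k_1+k_2z+\gamma z^2)E. \tag{13}$$

For a string-stable ACC, $2E-(Z+z)^2=Z^2-z^2-2k_1m\ge0$, which implies (13). For a string-unstable ACC, (13) is the sum of
$$2k_1E\ge k_1(Z+z)^2-k_1z^2,\qquad 2k_2zE\ge k_1(1-m)z^2,\qquad 2\gamma z^2E\ge k_1mz^2.$$
These follow from $E\ge Z^2/2+Zz$, from $E\ge k_1\tau z$, and from (7), respectively.

In CC mode, keep $v$ and $w$ fixed, and let $e_0<e$ be the value at which $h=g$. By (4), $e_0\ge\tau v_d\ge\lambda w$ and $g\ge cr$. Since $\lambda c-1=-2z\lambda$, (10) gives
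$$\partial_e\Phi(e',g)\ge4Pz(e'-\lambda w)\ge0\qquad\text{for } e'\ge e_0.$$
Therefore $\Phi(e,g)\ge\Phi(e_0,g)\ge0$, by (11).

**Case (ii): $(c+2z)\tau<1$.** This condition is equivalent to $Z^2-z^2<k_1m$, and it forces string instability. Then (7) gives $2\gamma z^2\ge k_1m$ and $z^2\ge Z^2/2$. In particular, $z\ge k_1\tau$.

Now $\lambda=\tau$, $C=\kappa$ and $P=k_1/(zm)>0$. Hence $Pm^2\le2\gamma z$, which implies (12).

In CC mode we have $k_2r\le g<h=k_2r+k_1y$, so $y>0$. Since $\Phi$ is affine in $a$ and nonnegative at $a=h$, it suffices to check $a=k_2r$. By (10) and (11),
$$\Phi(e,k_2r)=\big[\gamma\rho^2-2Pm\varepsilon\rho+2Pz\varepsilon^2\big]+2k_1\big[P\tau(\varepsilon^2-y^2)+\kappa vy\big].$$
The first bracket is nonnegative because $Pm^2\le2\gamma z$. Since $\varepsilon=y-(\kappa-\tau)v$ and $P(\kappa-\tau)=k_1/N$, the second bracket is at least $vy(z-k_1\tau)/N\ge0$.

**Completion of the proof.** We have proved (9) where $v>0$ and $y\ge0$.

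If $v>0$ and $y<0$, then $e<\tau v_d$, so $\dot v=h$ by (4). The left side of (9) equals $2Cv(h-zv)$. It increases when $e$ is raised to $\lambda v$, and there (9) holds by (11).

Almost everywhere on $\{v=0\}$ we have $\dot v=0$. Then $h\le0$, and hence $e\le0$. Thus $V=\dot V=0$, and (9) holds again. ∎

Iterating (8) and applying the Cauchy–Schwarz inequality gives, for every admissible $z>0$,
$$x_n(t)\le\frac{v_d}{2z}\,e^{zt-n\varphi(z)}. \tag{14}$$

## 5 Discharge capacity

**Theorem 5.1.** *Assume (3). The discharge capacity of the model (1)–(2) is*
$$\boxed{\,Q=\frac{v_d}{l+\eta+\theta_*v_d}\,}. \tag{15}$$
*Hence $Q<q_{\rm eq}$ if and only if the ACC is string unstable. Moreover:*

*(a) If the ACC is string unstable, every release satisfies*
$$x_n(t)\le v_d(t-n\theta_*)_++\frac{v_d}{2z_*}\qquad\text{for all } n,t.$$
*The value (15) is approached by releases in which no vehicle brakes and no spacing decreases.*

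*(b) If the ACC is string stable, all initial spacings equal $\eta$, and $\int_0^\infty(v_d-v_0)^2dt<\infty$, then $t_n=n/q_{\rm eq}+O(n^{3/4})$.*

The proof occupies Sections 5.1–5.3.

### 5.1 Upper bound

For a string-unstable ACC, (14) with $z=z_*$ gives $x_n(n\theta_*)\le v_d/(2z_*)$. Since $0\le v_n\le v_d$, the inequality in (a) follows. For a string-stable ACC, the choice $z=n^{-1/2}$ gives
$$x_n(n\tau)=O(\sqrt n). \tag{16}$$

Since $X_n\ge nl$, in both cases
$$t_n\ge n\theta_*+X_n/v_d-O(\sqrt n).$$
Thus $Q(d)\le v_d/(l+\eta-d+\theta_*v_d)$, which gives the upper bound in (15).

### 5.2 Attainment in the string-stable regime

Take $z=0$ in (9), so that $\gamma=1$, $C=\lambda$ and $P=1/(\tau-\lambda)$. Because $e\le y_++\lambda v$,
$$W:=V-2v_de+\tau v_d^2\ \ge\ \lambda(v-v_d)^2+\frac{\big(y_+-(\tau-\lambda)v_d\big)^2}{\tau-\lambda}\ \ge\ 0.$$
Also $\dot W\le(v_d-w)^2-(v_d-v)^2$. Under the hypotheses of (b), $W(0)=\tau v_d^2$. Summing over the vehicles gives
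$$\int_0^\infty(v_d-v_n)^2dt\le n\tau v_d^2+O(1).$$

By (16), the interval $[0,n\tau]$ already contributes at least $n\tau v_d^2-O(\sqrt n)$. The integral over $[n\tau,\infty)$ is therefore $O(\sqrt n)$. For $t\ge n\tau$, Cauchy–Schwarz yields
$$x_n(t)\ge v_d(t-n\tau)-O(n^{1/4}t^{1/2}).$$
Together with Section 5.1, this proves (b) and the string-stable case of (15).

### 5.3 Attainment in the string-unstable regime

We construct exact releases in which each vehicle repeats its predecessor's motion after a delay $\theta>\theta_*$. Define the strictly convex function
$$F_\theta(z)=k_2e^{\theta z}+k_1\int_0^\theta e^{zu}\,du-z-c,\qquad z\in\mathbb R.$$
For $z>0$ we have $zF_\theta(z)=N(e^{\theta z}-e^{\varphi(z)})$. Hence $F_{\theta_*}$ has its global minimum $0$ at $z_*$ and is positive elsewhere.

If $\theta>\theta_*$ is close enough to $\theta_*$, then $F_\theta>0$ on $\mathbb R$. This follows on $[0,\infty)$ from monotonicity in $\theta$, on $[-c,0]$ from continuity, and on $(-\infty,-c]$ from the formula. Fix such a $\theta$.

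**Step 1: the acceleration profile.** Set $\alpha(\xi)=e^{-k_P\xi}$ for $\xi\ge0$. Extend $\alpha$ continuously to $\xi<0$ by
$$\alpha'(\xi)=-c\alpha(\xi)+k_2\alpha(\xi+\theta)+k_1\int_0^\theta\alpha(\xi+u)\,du. \tag{17}$$
In the variable $-\xi$ this is a linear delay equation, so the extension exists and is unique. We show that $\alpha$ has a zero, following the standard oscillation argument [16].

Suppose that $\alpha>0$ everywhere. Then $\beta=e^{c\xi}\alpha$ increases on $(-\infty,0]$, and
$$\beta'(\xi)\ge\tfrac12k_1\theta e^{-c\theta}\beta(\xi+\theta/2)\qquad\text{for }\xi\le-\theta.$$
Integrating over $[\xi-\theta/4,\xi]$ bounds $\beta(\xi+\theta/4)/\beta(\xi)$. Hence $\alpha(\xi+u)/\alpha(\xi)$ is bounded for $\xi\le-2\theta$ and $0\le u\le\theta$.

By (17), $p=\liminf_{\xi\to-\infty}\alpha'/\alpha$ is therefore finite. As $\xi\to-\infty$, we have $\alpha(\xi+u)/\alpha(\xi)\ge e^{(p-o(1))u}$, uniformly for $0\le u\le\theta$. Dividing (17) by $\alpha(\xi)$ gives $p\ge p+F_\theta(p)$, a contradiction.

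**Step 2: the release.** Let $-L<0$ be the largest zero of $\alpha$. Define $Y=0$ on $(-\infty,-L]$ and
$$Y(\xi)=A\int_{-L}^\xi\alpha\qquad(\xi\ge-L),$$
with $A>0$ chosen so that $Y(\infty)=v_d$. The function $Y$ is $C^1$ and nondecreasing. Put
$$H(\xi)=k_1\int_\xi^{\xi+\theta}Y+k_2Y(\xi+\theta)-cY(\xi),\qquad d_\theta=H(-L)/k_1>0.$$

Take $s_n(0)=\eta-d_\theta$ and $v_n(t)=Y(\xi)$, where $\xi=t-L-n\theta$. All vehicles are at rest at time $0$, and the ACC command is $h=H(\xi)-k_1d_\theta$. We verify (2) in three ranges.

- For $\xi\le-L$, the function $H$ is nonnegative and nondecreasing. Thus $h\le0$, and the vehicle stays at rest.
- For $-L\le\xi\le0$, (17) gives $H'=Y''$, so $h=Y'$. By (3) and (17), $Y'+k_PY$ is nondecreasing on this interval. It equals $k_Pv_d$ at $\xi=0$, so $h\le g$.
- For $\xi>0$, we have $Y'=g$ and $(h-Y')'=A\alpha\,F_\theta(-k_P)>0$. Hence $h>g$.

**Step 3: the initial spacing tends to $\eta$.** By Step 2, $H-Y'$ is nonnegative on $\mathbb R$ and at least $k_1d_\theta$ on $[-L,\infty)$. Therefore
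$$k_1d_\theta\frac{e^{z_*L}}{z_*}\le\int_{\mathbb R}e^{-z_*\xi}(H-Y')\,d\xi=F_\theta(z_*)\int_{\mathbb R}e^{-z_*\xi}Y\,d\xi\le F_\theta(z_*)\,v_d\frac{e^{z_*L}}{z_*}.$$
It follows that $d_\theta\le v_dF_\theta(z_*)/k_1\to0$ as $\theta\downarrow\theta_*$.

In this release $x_n(t)=v_d(t-n\theta)_++O(1)$, uniformly in $n$ and $t$. Its discharge rate is $v_d/(l+\eta-d_\theta+\theta v_d)$, which tends to (15). All speeds and spacings are nondecreasing. This completes the proof of Theorem 5.1. ∎

**Remark 5.2.** The drop needs both modes. A string-unstable ACC opens excess spacing while accelerating. On its own it would later close this spacing by exceeding the leader's final speed. The CC mode prevents this when that speed is $v_d$.

### 5.4 Speed of the start-up wave

The delay $\theta_*$ also governs releases with an arbitrary leader. Let $\sigma_n\in[0,\infty]$ be the infimum of the times at which follower $n$ is in CC mode. Let $n(t)$ be the largest $n$ with $\sigma_n\le t$, or $0$ if there is none.

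**Theorem 5.3.** *Assume (3), and let the ACC be string unstable. If all initial spacings equal $\eta$ and $v_0\not\equiv0$, then $n(t)/t\to1/\theta_*$.*

*Proof.* Shift time so that $x_0(t)>0$ for $t>0$. We write $K$ for constants independent of $n$, and a hat for the Laplace transform.

If $\sigma_n<\infty$, then $x_{n-1}(\sigma_n)\ge\tau v_d$ by (4). Hence $\sigma_n\ge\tau$, and (14) gives
$$\sigma_n\ge n\theta_*-K. \tag{18}$$
This proves $\limsup n(t)/t\le1/\theta_*$. It also shows that $\sigma_n\ge\delta_0n$ for some $\delta_0>0$.

Let $u_n=(h-g)_+$ for vehicle $n$. Then $\dot v_n\ge h-u_n$. The function $u_n$ vanishes before $\sigma_n$, and $u_n(t)\le k_1v_dt$ by (4). For $z>0$ we obtain
$$\hat x_n\ge T\hat x_{n-1}-\hat u_n/k_1,\qquad \hat u_n(z)\le k_1v_d\int_{\sigma_n}^\infty te^{-zt}dt.$$
Iterating gives, for $j>n$,
$$e^{(j-n)\varphi(z)}\hat x_j(z)\ge\hat x_n(z)-S_n(z),\qquad S_n(z):=\frac1{k_1}\sum_{i\ge1}e^{i\varphi(z)}\hat u_{n+i}(z). \tag{19}$$
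Put $\psi(z)=\theta_*z-\varphi(z)$. For each fixed $z$ with $\psi(z)>0$, (18) implies $S_n(z)\le K(1+n)e^{-zn\theta_*}$.

No $x_n$ vanishes identically, because a vehicle that never moved would receive a positive command once its predecessor had moved. The functions
$$f_n(z)=n^{-1}\log\hat x_n(z)+\theta_*z$$
are therefore finite and convex. They satisfy $f_n(z)\le\theta_*z+o(1)$.

Call $z>z_*$ *good* if $\hat x_n(z)>S_n(z)$ for some $n\ge0$, and *bad* otherwise. At a good point, (19) gives $\liminf f_n(z)\ge\psi(z)>0$. At a bad point, $\limsup f_n(z)\le0$. All large $z$ are good, since
$$\hat x_0(z)\ge x_0(\delta_0/2)\,e^{-z\delta_0/2}/z,\qquad S_0(z)=O(z^2e^{-z\delta_0}).$$

Suppose that bad points exist, and let $b$ be their supremum. Choose a bad $z'\le b$ and a good $z''\in(b,b+1)$. Convexity on $[z',b+1]$ gives
$$\psi(z'')\le\theta_*(b+1)(z''-z').$$
Letting $z',z''\to b$ contradicts $\psi(b)>0$. Hence every $z>z_*$ is good.

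For small $\delta>0$, the point $z_*+2\delta$ is admissible. By (14) and $x_n\le v_dt$,
$$\limsup f_n(z_*+2\delta)\le\psi(z_*+2\delta)=O(\delta^2),$$
while $\liminf f_n(z_*+\delta)\ge0$. Since $\tau<\theta_*$, we can fix $z_0\in(0,z_*)$ with $\varphi(z_0)=(1-\mu)\theta_*z_0$ for some $\mu\in(0,1)$. Convexity gives $\liminf f_n(z_0)\ge-O(\delta)$. Letting $\delta\to0$ yields
$$\hat x_n(z_0)\ge e^{-z_0n\theta_*-o(n)}. \tag{20}$$

On the other hand, (14) at $z_*$ and $x_j\le v_dt$ give $\hat x_j(z_0)\le K(1+j)e^{-z_0j\theta_*}$. Letting $j\to\infty$ in (19) shows that $\hat x_n(z_0)\le S_n(z_0)$.

Fix $\nu>0$, and suppose that $\sigma_j\ge(\theta_*+\nu)n$ for all $j>n$. Put $M_i=\max\{i\theta_*,\nu n\}$. Then $\sigma_{n+i}\ge n\theta_*+M_i-K$, and so
$$S_n(z_0)\le Ke^{-z_0n\theta_*}\sum_{i\ge1}(n+M_i)e^{-\mu z_0M_i}\le Kn^2e^{-z_0n(\theta_*+\mu\nu)}.$$
For large $n$ this contradicts (20). Thus, for all large $n$, some vehicle $j>n$ enters CC mode by time $(\theta_*+\nu)n$. This proves the lower bound on $n(t)/t$. ∎

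**Remark 5.4.** Suppose in addition that the followers enter CC mode in order and remain there. Then $\sigma_n/n\to\theta_*$ and $x_n(t)\ge v_d(t-\sigma_n)-v_d/k_P$. Such a release has discharge rate exactly $Q$.

### 5.5 Moving queues, acceleration limits and lags

The upper bound extends to congested traffic that has not stopped.

**Proposition 5.5.** *Assume (3), string instability, and*
$$k_P(2z_*+k_1\tau)\ge k_1+2k_2z_*. \tag{21}$$
*Let the followers start at speed $v_q\in(0,v_d)$ and spacing $\eta+\tau v_q$. For every leader,*
$$\limsup_n\frac n{t_n}\le\max\Big\{\frac{v_q}{l+\eta+\tau v_q},\ \frac{v_d}{l+\eta+\tau v_q+\theta_*(v_d-v_q)}\Big\}<q_{\rm eq}.$$

*Proof.* Subtract $v_q$ from $v$ and $w$, and $\tau v_q$ from $e$. The formula for $h$ is unchanged. Take $z=z_*$ and use $V=Cv^2+Py^2$, which vanishes initially. Now (9) is equivalent to $\Phi(e,\dot v)\ge0$ for every $y$, and (11) covers the case $\dot v=h$.

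In CC mode, the argument of Case (i) still applies, because $e_0\ge\tau(v_d-v_q)\ge\lambda w$. In Case (ii), every $e'\ge e_0$ has $k_1(e'-\tau v)\ge g-k_2r$. Hence (10), (4) and (21) give
$$\frac{k_1}{2P}\,\partial_e\Phi(e',g)\ge(2z+k_1\tau)g-(k_1+2k_2z)r\ge0.$$
In both cases $\Phi(e,g)\ge\Phi(e_0,g)\ge0$.

A stopped vehicle has $a=0$, $v=-v_q$, $r\ge0$ and $e\le e_1$, where $e_1=\tau v-k_2r/k_1$ is the value at which $h=0$. For $e'\le e_1$ we have $e'-\lambda v\le0$, so $\partial_e\Phi(e',0)\le0$. Thus $\Phi(e,0)\ge\Phi(e_1,0)\ge0$.

So (8) holds for the shifted speeds. As in Section 5.1,
$$x_n(t)\le v_qt+(v_d-v_q)(t-n\theta_*)_++\frac{v_d}{2z_*}.$$
Setting $t=t_n$ proves the claim. ∎

This bound increases with the speed in the queue, as observed discharge rates do [5].

A frequency test covers other CC laws, upper limits on acceleration, lags and delays. Let $\Lambda$ be a probability measure on $[0,\infty)$ describing the actuator response. Set $h=0$ for $t<0$.

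**Proposition 5.6.** *Let $k_2>0$. Replace (2) and (3) by the requirements that the speeds are locally Lipschitz, lie in $[0,v_d]$, and satisfy $\dot v\le\Lambda*h$ almost everywhere on $\{v>0\}$. Fix $z,\theta>0$, and for $\zeta=z+i\omega$ put*
$$R(\omega)=z+\operatorname{Re}\big[\hat\Lambda(\zeta)(c+k_1/\zeta)\big],\qquad B(\omega)=\big|\hat\Lambda(\zeta)(k_2+k_1/\zeta)\big|.$$
*If $R\ge e^{z\theta}B$ for all $\omega$, then every release satisfies $x_n(t)\le v_d(t-n\theta)_++K$, with $K$ independent of $n$ and $t$.*

*For a string-unstable ACC without lag or delay, this test holds with $(z,\theta)=(z_*,\theta_*)$ whenever*
$$k_1\le2(k_1+k_2z_*)\big(1-T(z_*)\big). \tag{22}$$

*Proof.* Since $s_n(0)\le\eta$,
$$v_n\dot v_n\le v_n\,\Lambda*(k_1x_{n-1}+k_2v_{n-1}-k_1x_n-cv_n).$$
Multiply by $e^{-2zt}$, integrate, and apply Plancherel's identity on $\operatorname{Re}\zeta=z$. This gives
$$\int R|\hat v_n|^2d\omega\le\int B|\hat v_{n-1}||\hat v_n|\,d\omega.$$
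By Cauchy–Schwarz, $\int B|\hat v_n|^2\le e^{-2z\theta}\int B|\hat v_{n-1}|^2$. Hence $\int B|\hat v_n|^2$ and $\int R|\hat v_n|^2$ are both $O(e^{-2zn\theta})$. Since $z\le R+(c/k_2)B$, so is $\int_0^\infty e^{-2zt}v_n^2dt$. The position bound follows as in Section 5.1.

Now let $\hat\Lambda=1$ and $z=z_*$, and put $X=|\zeta|^{-2}\in(0,z^{-2}]$. Then
$$R=z+c+k_1zX,\qquad B^2=k_2^2+k_1(k_1+2k_2z)X.$$
The function $\gamma^2R^2-B^2$ is convex in $X$ and vanishes at $X=z^{-2}$. Its derivative there is $k_1[k_1-2N(1-\gamma)]$, which is nonpositive under (22). It is therefore nonnegative on the whole interval. ∎

## 6 Switching design

Since $\varphi$ increases with $\tau$, so does $\theta_*$. Lengthening the headway until the ACC becomes string stable therefore cannot raise the capacity (15). A change in the switching can.

Following [1], introduce a spacing threshold $s_c(v)$. We use it as a hard switch, and only while the spacing is growing:

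- If $s>s_c(v)$ and $r>0$, the vehicle applies $g$.
- If $s<s_c(v)$ or $r<0$, it applies (2).
- On the remaining boundary, it may apply any value between these two.

**Proposition 6.1.** *Assume (3), and let the ACC be string unstable.*

*(a) If $k_2>0$ and $s_c(v)>\eta+v/k_2$ on $[0,v_d]$, then no release reaches the threshold. The capacity remains (15).*

*(b) Let $s_c(v)=\eta+\tau v$, let all initial spacings equal $\eta$, and let the leader start from rest with $\dot v_0=k_P(v_d-v_0)$. Then the release is unique, $s_n=\eta+\tau v_n$ at all times, and $t_n=n/q_{\rm eq}+O(\sqrt n)$.*

*Proof.* String instability implies $k_2\tau<1$. Under the new rule we always have $\dot v\ge\min\{g,h\}$.

(a) Initially $k_2e-v\le0$. Wherever $k_2e-v>0$, we have $e>\tau v$, so both commands are at least $k_2r$. The derivative $k_2r-\dot v$ of $k_2e-v$ is then nonpositive. Hence $s\le\eta+v/k_2$ at all times.

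(b) Define $\bar v_0=v_0$ and $\tau\dot{\bar v}_n=\bar v_{n-1}-\bar v_n$, with $\bar v_n(0)=0$. This is the classical law that maintains a constant time headway [18]. Its solution is $\bar v_n(t)=v_d\Pr(\Gamma_n\le t)$. Here $\Gamma_n$ is a sum of independent exponential variables, one of mean $1/k_P$ and $n$ of mean $\tau$.

In particular, $\dot{\bar v}_n\ge0$ and $\dot{\bar v}_n+k_P\bar v_n\le k_Pv_d$. Along this motion $e=\tau v$ and
$$0\le h=k_2r\le r/\tau\le g,$$
so it obeys the rule. The estimate $\mathbb E|\Gamma_n-n\tau|=O(\sqrt n)$ gives the stated passage times.

For uniqueness, assume inductively that $w=\bar v_{n-1}$. Put $y=e-\tau v$ and $\Delta=x_n-\bar x_n$. Then $\tau\dot\Delta+\Delta=-y$, so $|\dot\Delta(t)|\le(2/\tau)\sup_{[0,t]}|y|$. There are three cases with $y\ne0$.

- If $y>0$ and $r>0$, then $\dot y=r-\tau g\le(1+\tau k_P)|\dot\Delta|$.
- If $y>0$ and $r\le0$, then $\dot v\ge k_2r$, so $\dot y\le mr\le0$.
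- If $y<0$, then $\dot v\le k_2r_+$, so $\dot y\ge\min\{r,0\}\ge-|\dot\Delta|$.

Gronwall's inequality gives $y\equiv0$, and hence $\Delta\equiv0$. ∎

**Remark 6.2.** The rule in (b) differs from (2) only where $h\ge0$. It never overrides a braking command, and it leaves every equilibrium spacing unchanged.

## 7 Numerical results

We evaluate (6) and (15) with the parameters of [1], in SI units: $k_1=0.053$, $k_2=0.293$, $k_P=0.40$, $\eta=10.8$, $l=5$ and $v_d=25$. The calibrated headway is $\tau=0.937$. The other rows change only $\tau$, and all satisfy (3). No simulation is involved.

| $\tau$ [s] | $z_*$ [1/s] | $\theta_*$ [s] | $q_{\rm eq}$ [veh/h] | $Q$ [veh/h] | Drop |
|---|---|---|---|---|---|
| 0.937 | 0.25 | 1.86 | 2294 | 1443 | 37% |
| 1.5 | 0.18 | 2.03 | 1689 | 1351 | 20% |
| 2.0 | 0.11 | 2.24 | 1368 | 1255 | 8% |

Shortening the headway from 2.0 s to 0.937 s raises the equilibrium capacity by 68%, but the discharge capacity by only 15%.

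For the calibrated headway, (21) reads $0.222\ge0.201$ and (22) reads $0.053\le0.094$. The bound for moving queues therefore applies. The bound of 1443 veh/h also persists under any upper limit on acceleration.

In addition, $\eta+v_d/k_2\approx96.1$ m. A hard threshold at 100 m, the distance taken in [1] to represent commercial systems, is thus never reached during discharge. The threshold of Proposition 6.1(b) gives 2294 veh/h.

## 8 Conclusion

For identical vehicles obeying (1)–(3), the discharge capacity is determined by the ACC transfer function on the positive real axis. It falls below the equilibrium capacity exactly when the ACC is string unstable, and no leader motion can avoid this loss. A threshold on the ACC spacing line does avoid it, for a queue at the jam distance whose leader departs in CC mode. This establishes, for queue discharge, a precise form of the suggestion in [1] that mode switching is responsible for lost throughput.

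Several questions remain open. We have not shown that every string-unstable release behind a CC leader attains $Q$, because Theorem 5.3 does not exclude secondary braking waves behind the front. Theorem 5.1(b) concerns flow and gives no collision guarantee. The exact capacity is also undetermined for thresholds between the two lines of Proposition 6.1, for vehicles with lags or braking limits, and for mixed traffic.
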